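# Private Spectral Sparsification over Sliding Windows in Near-Linear Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a differentially private algorithm that, after every update of a graph stream, publishes a spectral sparsifier of the last $W$ updates. On $n$ vertices, with relative error $\rho$, it uses $\widetilde O(n/\rho^2)$ words of memory in total and polynomial time per update. Its additive spectral error is $\widetilde O(1/(\epsilon\rho))$. Arora, Upadhyay and Upadhyay (2021) used $\widetilde O(n^3/\rho)$ space for additive error $\widetilde O(\sqrt n/\epsilon)$, and asked whether quadratic space or smaller error is possible. Up to logarithmic factors, our memory matches that of non-private sparsification, and our error is optimal for $\rho\ge n^{-1/2}$ and long windows.

## 1 Introduction

The Laplacian of a graph determines its cuts, its effective resistances and its cluster structure. A sparse graph with nearly the same Laplacian can therefore replace a large network in many computations. If the edges record interactions between people, this summary should be differentially private. If old interactions lose their relevance, it should also describe only a recent window of the stream (Bolot et al., 2013).

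For example, a payment network may want to publish, continually, a synthetic graph of its latest transactions. The window can contain far more transactions than there are accounts. One would like to store only a few numbers per account, and to distort each account by only a few transactions.

Arora, Upadhyay and Upadhyay (2021), henceforth AUU, formalized this problem. Their main theorem uses $O(\min\{W,n^3\rho^{-1}\log W\})$ space and has additive error $\widetilde O(\sqrt n/\epsilon)$. Later work has improved accuracy and memory separately. For static graphs, all cuts can now be released with nearly optimal error (Eliáš et al., 2026; Liu and Meng, 2026), by algorithms that hold the whole graph and solve dense semidefinite programs. Private streaming algorithms with near-linear memory are known for particular tasks, such as densest subgraph (Epasto et al., 2025; Zhou, 2025).

We show that near-linear memory and polylogarithmic additive error can be achieved together, for the entire Laplacian, at every position of a sliding window.

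**Notation.** For a pair $e=\{u,v\}$, let $b_e=\mathbf 1_u-\mathbf 1_v$. A graph or list of weighted edges has Laplacian $\sum_e w_eb_eb_e^\top$, and unions add weights. $K_n$ is the complete graph with unit weights. We write $\pm A\preceq B$ for $-B\preceq A\preceq B$, and $A\approx_\gamma B$ for $e^{-\gamma}B\preceq A\preceq e^\gamma B$. The norm $\|\cdot\|$ is Euclidean or spectral. With $\beta$ the failure probability, $\widetilde O$ hides powers of $\ell=\log_2(nW/(\rho\delta\beta))$.

## 2 Problem setup and main results

The input is a fixed, possibly infinite stream $(e_1,w_1),(e_2,w_2),\dots$ with $w_t\in[0,1]$, on a public set of $n\ge2$ vertices. Two streams are *neighbors* if they differ at one position.

**Definition 1.** An algorithm is $(\epsilon,\delta)$-private under continual observation if the laws $P,P'$ of its entire output sequence on neighboring streams satisfy $P(O)\le e^\epsilon P'(O)+\delta$ for every event $O$.

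This definition protects the outputs. The curator's working memory is trusted.

Let $L_W$ be the Laplacian of the last $\min\{t,W\}$ updates at time $t$. We want a graph $\widetilde{\mathcal G}$ with nonnegative weights such that

$$(1-\rho)L_W-\frac\alpha nL_{K_n}\ \preceq\ L_{\widetilde{\mathcal G}}\ \preceq\ (1+\rho)L_W+\frac\alpha nL_{K_n}.\tag{1}$$

Laplacians annihilate the all-ones vector, so (1) is equivalent to $\pm(L_{\widetilde{\mathcal G}}-L_W)\preceq\rho L_W+\alpha I$. Adding $\frac{2\alpha}nK_n$ to the output gives the form of the guarantee stated by AUU.

Like Eliáš et al. (2026), we use the real RAM model with elementary functions and exact random sampling. A word holds an index or a real number. We do not analyze bit precision.

### 2.1 Main results

**Theorem 1.** Let $\epsilon\in(0,1]$ and $\rho,\delta,\beta\in(0,1/2)$. There is an algorithm with the following properties.

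1. It is $(\epsilon,\delta)$-private under continual observation.
2. It uses $\widetilde O(n/\rho^2)$ words, including all scratch space, and worst-case time $\mathrm{poly}(n,1/\rho,\ell)$ per update.
3. After each update it outputs a nonnegatively weighted graph with $\widetilde O(n/\rho^2)$ edges. At each fixed time, with probability at least $1-\beta$, this graph satisfies (1) with $\alpha=\widetilde O(1/(\epsilon\rho))$.

None of these bounds depends on the length of the stream, and the space does not depend on $\epsilon$.

| Work | Setting | Additive error | Space |
|---|---|---|---|
| Braverman et al. (2020); Cohen-Addad et al. (2025) | window, not private | none | $n/\rho^2$ |
| AUU | window | $\sqrt n/\epsilon$, spectral | $n^3/\rho$ |
| Eliáš et al. (2026); Liu and Meng (2026) | static | $n/(\epsilon\rho)$, cuts only | $\mathrm{poly}(n)$ |
| Theorem 1 | window | $1/(\epsilon\rho)$, spectral | $n/\rho^2$ |

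*Table 1: Bounds for long windows, without logarithmic factors. Spectral error $\alpha$ gives error at most $\alpha|S|$ on a cut $S$.*

Liu, Upadhyay and Zou (2024) and Fan et al. (2026) give degree-dependent spectral bounds, which remain polynomial in $n$ on dense graphs. We know of no earlier private algorithm with polylogarithmic $\alpha$ and subquadratic memory, even for a single release. We have not optimized logarithmic factors, so our error improves on AUU only when $\rho$ exceeds $n^{-1/2}$ by a power of $\ell$.

The next result shows that the polynomial factors are the right ones. It is a standard reconstruction argument, included for completeness. Related static bounds for cuts are due to Eliáš et al. (2020, 2026) for error and Andoni et al. (2016) for space.

**Theorem 2.** Let $n^{-1/2}\le\rho\le1/120$. Suppose an algorithm satisfies (1) at time $W$ with probability at least $9/10$ on every stream.

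(a) If it is $(\epsilon,\delta)$-private with $\epsilon\le1$ and $\delta\le\epsilon/10$, and $W\ge n/(\epsilon\rho^2)$, then $\alpha=\Omega(1/(\epsilon\rho))$.

(b) If $W\ge n/\rho^2+n\alpha/\rho$, it needs $\Omega(n/\rho^2)$ bits of memory, whether or not it is private.

*Proof.* Put $d=\lfloor(120\rho)^{-2}\rfloor$ and take $\lfloor n/2d\rfloor$ disjoint copies of $K_{d,d}$. They have $m\in[nd/4,nd/2]$ edges. Give each edge an independent uniform bit, and stream the edge $\omega$ times with that bit as its weight. Pad with zero weights to length $W$. Then $\|L_W\|\le2d\omega$.

Suppose $\alpha\le\omega\sqrt d/60$. Then (1) bounds the spectral error by $\omega\sqrt d/30$, and hence the squared Frobenius error by $n\omega^2d/900$. Decode each bit by thresholding the output weight at $\omega/2$. A wrong bit contributes at least $\omega^2/2$ to the squared error, so at most $m/100$ bits are wrong. Allowing for failure of (1), the expected fraction of wrong bits is at most $0.11$.

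For (a), take $\omega=\lfloor1/\epsilon\rfloor$. By group privacy each bit is wrong with probability at least $(1-e/10)/(1+e)>0.19$. Hence $\alpha>\omega\sqrt d/60$.

For (b), take $\omega=\lfloor60\alpha/\sqrt d\rfloor+1$, so that $m\omega<W$. By Fano's inequality, the memory after update $m\omega$ holds $\Omega(m)$ bits of information. ∎

## 3 Proof of Theorem 1

Non-private algorithms save space by sampling edges and increasing the weights of the survivors. This creates three difficulties. One update can affect the sampling probabilities of all the others. A surviving update can carry an enormous weight. Finally, the private computation on the sample must itself avoid dense matrices.

We compute sampling probabilities only from graphs that have already been privatized. A surviving edge may then be heavy, but its *leverage* (weight times effective resistance) is small. The main work is a small-space mechanism that hides any edge of small leverage, whatever its weight (Sections 3.1–3.3). Sections 3.4 and 3.5 apply it to the stream, and Section 3.6 bounds the resources.

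Throughout, set

$$h=\max\{0,\lfloor\log_2(W/4)\rfloor\},\qquad \gamma=\frac{\rho}{16(h+1)},\qquad J=\lceil\log_2n\rceil,\qquad k=2J,\qquad \xi=\frac{\gamma}{10^8J^2},$$

$$\beta_0=\Big(\frac{\beta\delta}{nW}\Big)^{C_1},\qquad \tau=\frac{\rho^2}{\ell^{C_2}},\qquad \theta=\frac\tau4,\qquad\lambda=\frac1\theta,\qquad \nu=1+4\ln\frac2\delta .$$

Here $C_1$, and then $C_2$, are sufficiently large constants. "With high probability" (w.h.p.) means except with probability $\beta_0\,\mathrm{poly}(nW)$. The choice of $C_1$ makes this at most $\min\{\beta,\delta/6\}$.

We use three standard results.

- **Matrix Bernstein** (Tropp, 2015). Suppose independent centered symmetric $n\times n$ matrices $X_i$ satisfy $\|X_i\|\le r$ and $\|\sum\mathbb EX_i^2\|\le r$. Then $\Pr[\|\sum X_i\|>s]\le2n\exp(-s^2/(3r))$ for $0<s\le1$.
- **Greedy spanners** (Althöfer et al., 1993). Scan the edges of a graph by increasing length. Keep an edge unless those already kept join its ends by a path at most $2J-1$ times as long. This keeps $O(n^{1+1/J})=O(n)$ edges.
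- **Rényi composition** (Mironov, 2017). Bounds on the Rényi divergence $D_\nu$ that hold for every history add under adaptive composition. A total of $\epsilon'$ implies $(\epsilon'+\ln(1/\delta')/(\nu-1),\delta')$-privacy.

Our subroutines publish a fixed number of Gaussian vectors. Their outputs are deterministic functions of these vectors and of public data. We call a subroutine *stable* for two private inputs if the two laws of its vectors have $D_\nu=\widetilde O(\tau^2/\rho^4)$ in both directions, with a hidden factor independent of $C_2$. Stability will never depend on the hypotheses needed for accuracy.

### 3.1 A private descent step

Fix public unit vectors $v_1,\dots,v_q\in\mathbb R^{2n}$ with $q=O(n)$, and write $V(z)=\sum_iz_iv_iv_i^\top$. Call a vector $a$ *short* if $\|a\|\le1$ and $a=\sum_ic_iv_i$ with $\|c\|_1\le k$. An *atom* is a matrix $aa^\top-a'a'^\top$ with $a,a'$ short, possibly zero. For public atoms $E_1,\dots,E_N$ with $N=O(n^2)$, write $E(x)=\sum_jx_jE_j$.

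**Lemma 3.** Given a private symmetric matrix $\Delta$ and a public radius $0<m\le4n$, a procedure DESCEND returns $x\ge0$ with $\|x\|_1\le m$, and has the following properties.

(a) Suppose $\Delta\preceq E(x^*)$ for some $x^*\ge0$ with $\|x^*\|_1\le m$. Then w.h.p. there exists $z\ge0$ with $\|z\|_1\le\xi m$ and $\Delta-E(x)\preceq2\xi I+V(z)$.

(b) It is stable for $\Delta,\Delta'$ whenever $\Delta-\Delta'$ is a combination of atoms, listed or not, whose coefficients have absolute sum at most $2\tau$.

The procedure adapts the private mirror descent of Eliáš et al. (2020), who estimate gradients by Gaussian samples from a log-determinant regularized program. We regularize with $\log\det(I+X)$. This is at most $\operatorname{tr}X$, so its cost appears as the spectral slack $\xi I$ and does not grow with the dimension.

*Proof.* Let $\mathcal X=\{X:0\preceq X\preceq4nI,\ v_i^\top Xv_i\le1\text{ for all }i\}$, and define the convex function

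$$\Psi(D)=\max_{X\in\mathcal X}\ \langle D,X\rangle-\xi\big(\operatorname{tr}X-\log\det(I+X)\big).\tag{2}$$

For $X\in\mathcal X$ and short $a$, the triangle inequality gives $a^\top Xa\le k^2$.

Include the zero atom in the list, so that we may assume $\|x^*\|_1=m$. For $i=1,\dots,T$, do the following.

1. Let $x^{(i)}$ have total mass $m$, with $x^{(i)}_j\propto\exp(\eta\sum_{i'<i}G_{i'j})$.
2. Let $X_i$ be the maximizer in (2) for $D_i=\Delta-E(x^{(i)})$.
3. Publish $g_i\sim\mathcal N(0,\widetilde\Sigma_i)$. Here $\widetilde\Sigma_i$ is a deterministic approximation, constructed in Section 3.6, with $\|\widetilde\Sigma_i-I-X_i\|_F\le\tau$.
4. Set $G_{ij}=g_i^\top E_jg_i-\operatorname{tr}E_j$.

Return the average $x$ of the $x^{(i)}$.

*Accuracy.* Given the past, $G_{ij}$ has mean within $2\tau$ of $\langle X_i,E_j\rangle$ and subexponential norm $O(k^2)$. So w.h.p. all $|G_{ij}|$ are at most some $\Gamma=O(k^2\ell)$. With $\eta=\Gamma^{-1}\sqrt{\ln N/T}$, the regret bound for exponential weights gives

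$$\sum_{i,j}(x^*_j-x^{(i)}_j)G_{ij}\le2m\Gamma\sqrt{T\ln N}.$$

By the martingale Bernstein inequality, replacing each $G_{ij}$ by its conditional mean changes this sum by $O(mk^2\sqrt{T\ell})$ w.h.p., provided $T\ge\ell$.

The regularizer subtracted in (2) is nonnegative, so $\Psi(D_i)\le\langle D_i,X_i\rangle\le\langle E(x^*-x^{(i)}),X_i\rangle$. Convexity now yields

$$\Psi(\Delta-E(x))\le m\big(4\tau+\widetilde O(T^{-1/2})\big)\le\xi m$$

for a suitable $T=\widetilde O(\xi^{-2})$.

Put $D=\Delta-E(x)$. Since $\log\det(I+X)\ge0$, Lagrangian duality gives

$$\xi m\ \ge\ \max_{X\in\mathcal X}\langle D-\xi I,X\rangle=\min_{z\ge0}\ \|z\|_1+4n\operatorname{tr}\big(D-\xi I-V(z)\big)_+ .$$

Strong duality holds because $X=0$ strictly satisfies the dualized constraints. At the minimizer, $\|z\|_1\le\xi m$ and the positive part has trace at most $\xi$. This proves (a).

*Stability.* Fix a history. Let $X,X'$ be the next maximizers for the two inputs, and put $\Sigma=I+X$ and $\Sigma'=I+X'$. Let $1+s_i$ be the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$, and let $\kappa=\|s\|$. Adding the two first-order optimality conditions gives

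$$\frac{\xi\kappa^2}{1+\kappa}\le\xi\sum_i\frac{s_i^2}{1+s_i}=\xi\langle\Sigma^{-1}-\Sigma'^{-1},\Sigma'-\Sigma\rangle\le\langle\Delta'-\Delta,\Sigma'-\Sigma\rangle\le8k^2\tau\kappa .$$

The last step uses $|a^\top(\Sigma'-\Sigma)a|\le\kappa\,a^\top\Sigma a\le2k^2\kappa$ for short $a$. Thus $\kappa\le16k^2\tau/\xi$.

Since $\Sigma\succeq I$, the corresponding vector $\tilde s$ for the approximate covariances has $\|\tilde s\|\le2(\kappa+2\tau)\le1/(2\nu)$. Therefore

$$D_\nu\big(\mathcal N(0,\widetilde\Sigma')\,\|\,\mathcal N(0,\widetilde\Sigma)\big)=-\frac12\sum_i\Big(\ln(1+\tilde s_i)+\frac{\ln(1-(\nu-1)\tilde s_i)}{\nu-1}\Big)\le\frac\nu2\|\tilde s\|^2,$$

using $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$. Over $T$ steps the total is $O(\nu Tk^4\tau^2/\xi^2)=\widetilde O(\tau^2/\rho^4)$. ∎

### 3.2 Confining the error to a few directions

Let $Q$ be a public invertible symmetric matrix. Define $u_e=Qb_e/\|Qb_e\|$ and $U(x)=\sum_ex_eu_eu_e^\top$. Constraining all the $u_e$ in (2) would require $n^2$ dual variables. A spanner reduces this number to $O(n)$.

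**Lemma 4.** Let $\mathcal C$ be a public set of pairs, let $0<m\le2^{J+1}$ be public, and let $y\ge0$ be a private vector supported on $\mathcal C$. There is a procedure that returns $x,z\ge0$, where $z$ is supported on $O(n)$ pairs of $\mathcal C$ and $\|z\|_1\le2\xi m$. If $\|y\|_1\le m$, then w.h.p.

$$\pm U(y-x)\preceq(2J+5)\xi I+U(z).$$

The procedure is stable for $y,y'$ whenever $\|y-y'\|_1\le2\tau$.

*Proof.* Build the greedy spanner of $\mathcal C$ with lengths $\|Qb_e\|$. Let the $v_i$ be the vectors $(u_f,0)$ and $(0,u_f)$ for spanner edges $f$. For $e\in\mathcal C$, summing along its spanner path gives

$$u_e=\sum_f\pm\frac{\|Qb_f\|}{\|Qb_e\|}\,u_f,$$

with coefficients of absolute sum at most $k$. So $E_e=u_eu_e^\top\oplus(-u_eu_e^\top)$ is an atom.

Run DESCEND on $E(y)$ with these atoms and radius $m$, and call the result $x$. Put $\Delta_1=E(y-x)-2\xi I$. For $i=1,\dots,J+1$, run DESCEND on $\Delta_i$ with atoms $v_jv_j^\top$ and radius $\xi^im$. Call the result $z^{(i)}$, and put $\Delta_{i+1}=\Delta_i-V(z^{(i)})-2\xi I$.

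By Lemma 3(a) and induction, $\Delta_i\preceq V(z^*)$ for some $z^*\ge0$ of mass at most $\xi^im$. In particular, $\Delta_{J+2}\preceq\xi^{J+2}mI\preceq\xi I$. Hence

$$E(y-x)\preceq(2J+5)\xi I+V\Big(\sum_iz^{(i)}\Big),\qquad\sum_i\|z^{(i)}\|_1\le2\xi m .$$

Let $z_f$ be the sum of the two coordinates of $\sum_iz^{(i)}$ belonging to $f$. The two diagonal blocks give the claimed inequalities.

Given the earlier outputs, replacing $y$ by $y'$ changes the input of each call by $E(y'-y)$. Stability follows from Lemma 3(b) and composition. ∎

### 3.3 Hiding an edge of small leverage

The error term $U(z)$ has small trace but may have large norm. We use matrix multiplicative weights (Arora and Kale, 2007) to make successive error terms lie in different directions. Jambulapati et al. (2023) use this method for the related non-private task of recovering a Laplacian from matrix-vector products.

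**Lemma 5.** Let $M\succeq I$ be public, and let $\mathsf S$ be a private list of weighted edges. There is a procedure that returns a graph $\mathcal H$ with $\widetilde O(n/\rho^2)$ edges, and is stable under inserting, deleting or replacing one item of $\mathsf S$. If $L_{\mathsf S}\preceq M$ and every item $(e,\omega)$ has $\omega b_e^\top M^{-1}b_e\le\tau$, then w.h.p.

$$\pm(L_{\mathcal H}-L_{\mathsf S})\preceq\frac\gamma{16}M .$$

*Proof.* **Change of coordinates.** Set

$$Q=\frac17\sum_{j=0}^{\lceil\log_2\operatorname{tr}M\rceil}2^{j/2}(M+2^jI)^{-1}.$$

For an eigenvalue $s$ of $M$, split $\sum_j2^{j/2}/(s+2^j)$ at $2^j=s$. The two geometric series total less than $7/\sqrt s$, and the term $j=\lfloor\log_2s\rfloor$ is at least $1/\sqrt{8s}$. Thus $M^{-1}/400\preceq Q^2\preceq M^{-1}$.

Let $y_e$ be the sum of $\min\{\omega\|Qb_e\|^2,\tau\}$ over the items on $e$. Changing one item changes $y$ by at most $2\tau$ in $\ell_1$. We access $y$ only through $O(J^2)$ calls to Lemma 4, which proves stability.

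Under the accuracy hypotheses nothing is truncated. Then $B:=U(y)=QL_{\mathsf S}Q\preceq I$ and $\|y\|_1=\operatorname{tr}B\le n$.

**Spreading the error.** Put $\sigma=200J^2\xi$ and $R=\lceil12\ln n\rceil$. Round $i\le R$ produces a public matrix $0\preceq P_i\preceq I$, as follows.

Let $Y_i$ be $\exp(\sum_{i'<i}P_{i'})$ normalized to have trace one. Let $c_e\le1$ be a deterministic estimate with $0\le c_e-u_e^\top Y_iu_e\le1/n$. Then $\sum_ey_ec_e\le2$. For $1\le j<J$, let class $j$ consist of the pairs with $2^{-j}<c_e\le2^{1-j}$. Class $J$ consists of the rest. The mass of $y$ on class $j$ is at most $2^{j+1}$; for $j=J$ this holds because $n\le2^J$.

Apply Lemma 4 to each class with $m=2^{j+1}$. Let $B_i$ and $Z_i$ be the sums of the resulting matrices $U(x)$ and $U(z)$. Then

$$\pm(B-B_i)\preceq\sigma I+Z_i,\qquad\langle Y_i,Z_i\rangle\le\sum_{j=1}^J2^{1-j}\cdot2\xi\cdot2^{j+1}=8J\xi\le\frac\sigma{25}.$$

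Define $P_i=Z_i(Z_i+\sigma I)^{-1}$. Then $P_i\preceq Z_i/\sigma$ and $(I-P_i)(\sigma I+Z_i)(I-P_i)=\sigma(I-P_i)$. Consequently

$$\langle Y_i,P_i\rangle\le\tfrac1{25},\qquad\|(I-P_i)(B-B_i)(I-P_i)\|\le\sigma.\tag{3}$$

By the Golden–Thompson inequality and $e^{P_i}\preceq I+2P_i$, each round multiplies $\operatorname{tr}\exp(\sum P_{i'})$ by at most $1+2/25$. So $\bar P=\frac1R\sum_iP_i$ has norm at most $\frac{\ln n}R+\frac2{25}\le\frac16$.

Consider the linear map

$$\mathcal T(D)=\frac1R\sum_i(I-P_i)D(I-P_i)=D-\bar PD-D\bar P+\frac1R\sum_iP_iDP_i .$$

For symmetric $D$, the last term lies between $-\|D\|\bar P$ and $\|D\|\bar P$. Hence $\|\mathcal T(D)-D\|\le\|D\|/2$, and

$$\|D\|\le2\|\mathcal T(D)\|.\tag{4}$$

By (3), the public matrix $\widehat B=\frac1R\sum_i(I-P_i)B_i(I-P_i)$ satisfies $\|\widehat B-\mathcal T(B)\|\le\sigma$.

**Rounding to a graph.** We find a sparse $\hat x\ge0$ with $\mathcal T(U(\hat x))$ close to $\widehat B$. We use the greedy form of the matrix Chernoff bound (Wigderson and Xiao, 2008; Zouzias, 2012).

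Put $F_e=\mathcal T(u_eu_e^\top)$ and $F_\bot=0$, so that $0\preceq F_e\preceq I$. Let $\eta=\sigma/(6n)$ and $\Phi(S)=\operatorname{tr}(e^{\eta S}+e^{-\eta S})$. Start from $S=0$. For $N'=\lceil6n\ln(2n)/\sigma^2\rceil$ steps, add $nF_e-\widehat B$ to $S$. At each step, choose $e$ among all pairs and $\bot$ to minimize the new value of $\Phi$ within a factor $e^{\eta\sigma}$. This uses only public data.

For the analysis, draw $e$ with probability $y_e/n$, and $\bot$ with the remaining probability. The increment $\Xi=nF_e-\widehat B$ satisfies

$$\|\mathbb E\Xi\|\le\sigma,\qquad\|\Xi\|\le2n,\qquad\mathbb E\Xi^2\preceq2n\mathcal T(B)+2\widehat B^2\preceq6nI.$$

Thus $\mathbb Ee^{\pm\eta\Xi}\preceq(1+2\eta\sigma)I$. By Golden–Thompson, each greedy step multiplies $\Phi$ by at most $e^{3\eta\sigma}$. At the end, $\|S\|/N'\le\ln(2n)/(\eta N')+3\sigma\le4\sigma$.

Let $\hat x_e$ be $n/N'$ times the number of steps that chose $e$. Then $S/N'=\mathcal T(U(\hat x))-\widehat B$, so (4) gives $\|U(\hat x)-B\|\le10\sigma$. Give $\mathcal H$ the weights $\hat x_e/\|Qb_e\|^2$. Then

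$$\pm(L_{\mathcal H}-L_{\mathsf S})\preceq10\sigma Q^{-2}\preceq4000\sigma M\preceq\frac\gamma{16}M.\qquad∎$$

We obtain a suitable $M$ by repeatedly halving a ridge term, following Li, Miller and Peng (2013) and Kapralov et al. (2014).

**Lemma 6.** Given a private list $\mathsf S$ and a public graph $\mathcal K$, a procedure RELEASE$(\mathsf S,\mathcal K)$ returns a graph $\mathcal H$ with $\widetilde O(n/\rho^2)$ edges. It is stable under inserting, deleting or replacing one item. Put $A=L_{\mathsf S}+L_{\mathcal K}+\lambda I$. If $L_{\mathsf S}\preceq6W\lambda I$ and every item has $\omega b_e^\top A^{-1}b_e\le\tau$, then w.h.p. $L_{\mathcal H}+L_{\mathcal K}+\lambda I\approx_\gamma A$.

*Proof.* Let $A_i=L_{\mathsf S}+L_{\mathcal K}+2^i\lambda I$ and $i_0=\lceil\log_26W\rceil$. Start with $M_{i_0}=L_{\mathcal K}+2^{i_0+1}\lambda I$. For $i=i_0,\dots,0$, apply Lemma 5 with $M_i$ to obtain $\mathcal H_i$, and put $M_{i-1}=2(L_{\mathcal H_i}+L_{\mathcal K}+2^i\lambda I)$. Return $\mathcal H_0$. Stability follows by composition.

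We claim that $A_i\preceq M_i\preceq6A_i$. This holds at $i_0$. If it holds at $i$, then $M_i\succeq A$, so Lemma 5 applies and gives $\pm(L_{\mathcal H_i}-L_{\mathsf S})\preceq\frac\gamma2A_i$. It follows that $A_{i-1}\preceq A_i\preceq M_{i-1}\preceq3A_i\preceq6A_{i-1}$. The error bound at $i=0$ proves the lemma. ∎

### 3.4 Maintaining the window

We use the dyadic decomposition familiar from private counting (Dwork et al., 2010; Chan et al., 2011). For $0\le j\le h$, a *level-$j$ block* is a time interval $(i2^j,(i+1)2^j]$. Level-$h$ blocks are called *epochs*.

Started on a block with $\mathcal K$ empty, the following recursion emits a graph for each suffix of the block, longest first. It makes every call to RELEASE even when the list involved is empty.

> **Algorithm 1: SWEEP$([c,d],\mathcal K)$**, on a list $\mathsf S$ indexed by time.
>
> 1. If $c=d$, emit $\mathcal H_c=\mathcal K\cup\text{RELEASE}(\mathsf S|_{\{c\}},\mathcal K)$ and return.
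> 2. Split $[c,d]$ into its left half $\mathcal I'$ and right half $\mathcal I''$.
> 3. Run SWEEP$(\mathcal I',\ \mathcal K\cup\text{RELEASE}(\mathsf S|_{\mathcal I''},\mathcal K))$.
> 4. Run SWEEP$(\mathcal I'',\mathcal K)$.

Each position takes part in at most $h+1$ calls to RELEASE. At most $h+1$ calls precede each new emission, and each emitted graph is a union of at most $h+1$ of their outputs.

The main algorithm samples each edge by its leverage with respect to the newer edges of its block. These are the reverse online scores of Braverman et al. (2020), computed here from private estimates. The initial thinning amplifies privacy and saves space at once, as in Zhou (2025). Write $b_s$ for $b_{e_s}$.

> **Algorithm 2: WINDOW-SPARSIFY**
>
> 1. When update $s$ arrives, set $\omega^0_s=1$ with probability $\epsilon w_s$, and $\omega^0_s=0$ otherwise.
> 2. For each level-$j$ block, sweep the list of its items $(e_s,\omega^j_s)$ of nonzero weight. Keep the first emitted graph as the block's *summary*.
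> 3. If $j<h$, then when this sweep emits $\mathcal H_s$, compute
> $$p_s=\min\{1,\ \theta^{-1}\omega^j_s\,b_s^\top(L_{\mathcal H_s}+\lambda I)^{-1}b_s\}.$$
> Set $\omega^{j+1}_s=\omega^j_s/p_s$ with probability $p_s$, and to $0$ otherwise. The running sweep continues to use $\omega^j$.
> 4. Sweep each epoch a second time, emitting $\mathcal H_s$ at time $s+W-1$.
> 5. At time $t$, take the union of the summaries of the maximal finished blocks that meet the window. If $t\ge W$, replace the oldest summary by the graph $\mathcal H_{t-W+1}$ from step 4. Output the union with its weights divided by $\epsilon$.

**Schedule.** Level-0 blocks are processed on arrival. A level-$j$ block with $j\ge1$ and right end $r$ is processed evenly over the $2^j$ updates after its children finish. It therefore finishes at time $r+2^{j+1}-2$.

An epoch starting at $c$ finishes at time $c+3\cdot2^h-3\le c+W-1$, in time for step 4. At each level $j<h$, at most three finished blocks have an unfinished parent. Only $O(1)$ epochs meet the window. So step 5 partitions the window into $\pi=O(h+1)$ pieces. We discard a block when its parent finishes, and an epoch when it leaves the window.

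**Accuracy.** Let $A^j[s,r]=\lambda I+\sum_{t=s}^r\omega^j_tb_tb_t^\top$. Let $r_j(s)$ be the right end of the level-$j$ block containing $s$.

**Lemma 7.** Fix an epoch and any values $\omega^0_s\in\{0,1\}$. W.h.p. the following hold within the epoch, for all $0\le j\le h$.

(a) $A^j[s,r]\approx_{j\gamma}A^0[s,r]$ whenever $s\le r$ and $r$ ends a level-$j$ block.

(b) $\omega^j_s\,b_s^\top A^0[s,r_j(s)]^{-1}b_s\le2\theta$ for all $s$.

(c) Every level-$j$ block has $O(n\ell/\theta)$ nonzero weights $\omega^j_s$.

(d) Every graph emitted at level $j$ satisfies $L_{\mathcal H_s}+\lambda I\approx_{(h+1)\gamma}A^j[s,r_j(s)]$.

The intervals in (a) may span many blocks. This is what prevents the ridge terms from accumulating when blocks merge.

*Proof.* We use induction on $j$, and the fact that $e^{(2h+1)\gamma}\le2$. At level 0, (a) and (c) are immediate, and (b) holds because $\|b_s\|^2/\lambda=2\theta$.

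*Parts (a) and (b) imply (d).* Consider a sweep of a block ending at $r$. We show that a call SWEEP$([c,d],\mathcal K)$ at recursion depth $i$ has $L_{\mathcal K}+\lambda I\approx_{i\gamma}A^j[d+1,r]$. At depth 0 both sides equal $\lambda I$.

Such a call invokes RELEASE on an interval $[c',d]$. The matrix $A$ of Lemma 6 satisfies $A\approx_{i\gamma}A^j[c',r]$. By (a), $A\succeq\frac12A^0[s,r]$ for all $s\in[c',d]$. By (b), every item then has leverage at most $4\theta=\tau$. The Laplacian of the list is at most $2A^0[c',r]\preceq6W\lambda I$. So Lemma 6 applies and adds $\gamma$ to the error. This proves the claim at the next depth, and proves (d) at the leaves.

*Passing to level $j+1$.* Condition on $\omega^j$ and on all level-$j$ sweeps of the epoch. The resampling coins are still independent. By (a) and (d), $L_{\mathcal H_t}+\lambda I$ is within a factor 2 of both $A^j[t,r_j(t)]$ and $A^0[t,r_j(t)]$. So when $0<p_t<1$, the weight $\omega^j_t/p_t$ has leverage at most $2\theta$ with respect to both matrices. All other weights are unchanged. Since $r_{j+1}(t)\ge r_j(t)$, part (b) follows.

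For (a), let $A=A^j[s,r]$, which dominates $A^j[t,r_j(t)]$ for every $t\in[s,r]$. The matrices

$$(\omega^{j+1}_t-\omega^j_t)\,A^{-1/2}b_tb_t^\top A^{-1/2}$$

are independent and centered. Their norms and their total variance are at most $2\theta$. By matrix Bernstein, their sum has norm at most $\gamma/2$ w.h.p. A union bound over at most $W^2$ intervals gives (a).

For (c), we use the determinant argument of Cohen, Musco and Pachocki (2016). In a level-$j$ block $[c,r]$, put $l_s=\omega^j_sb_s^\top A^j[s,r]^{-1}b_s$. Then $\det A^j[s+1,r]=(1-l_s)\det A^j[s,r]$, so

$$\sum_sp_s\le\frac2\theta\sum_sl_s\le\frac2\theta\ln\frac{\det A^j[c,r]}{\lambda^n}\le\frac{2n}\theta\ln(6W).$$

A Chernoff bound for each of the two children of a block gives (c). ∎

To make the resource bounds hold always, we abandon an epoch if one of its lists exceeds the bound in (c). All its later graphs are then empty. By Lemma 7, w.h.p. a given epoch is not abandoned.

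Now fix a time $t$, and let $L^0$ be the Laplacian of the thinned window. Its mean is $\epsilon L_W$. Matrix Bernstein, again with parameter $2/\lambda=2\theta$, gives $L^0+\lambda I\approx_\gamma\epsilon L_W+\lambda I$ w.h.p. Summing (a) and (d) over the $\pi$ pieces gives

$$\epsilon L_{\widetilde{\mathcal G}}+\pi\lambda I\ \approx_{(2h+1)\gamma}\ L^0+\pi\lambda I\ \approx_\gamma\ \epsilon L_W+\pi\lambda I .$$

Since $(2h+2)\gamma=\rho/8$, inequality (1) holds with $\alpha=\rho\pi\lambda/\epsilon=\widetilde O(1/(\epsilon\rho))$. This proves part 3 of Theorem 1.

### 3.5 Privacy of the whole output sequence

First consider two thinned streams that differ only at position $s$. Epochs are processed independently, so it suffices to study the epoch containing $s$. For the moment, ignore abandonment.

Fix one uniform resampling coin for each position and level, the same in both runs. Let the *transcript* be the sequence of all Gaussian vectors drawn in the epoch. Every graph is a function of the transcript. The weight $\omega^j_{s'}$ is a function of the thinned update at $s'$, the coins of $s'$, and the earlier transcript. Hence, given the same earlier transcript, the two runs have identical items at every position $s'\ne s$.

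A call to RELEASE whose interval omits $s$ thus has the same conditional law in both runs. At most $(h+2)(h+1)$ calls include $s$, and Lemma 6 shows that each is stable. The total divergence is $\widetilde O(\tau^2/\rho^4)$, which is at most $1/4$ for large $C_2$.

By the choice of $\nu$, the transcript is $(1/2,\delta/2)$-private, and this survives averaging over the coins. Abandonment changes each output law by at most $\delta/6$ in total variation. So the algorithm is $(\ln2,\delta)$-private as a function of the thinned stream.

Finally, view thinning at $s$ as a coin of bias $\epsilon$ followed by a coin of bias $w_s$. The two output laws are $P=(1-\epsilon)P_0+\epsilon P_1$ and $P'=(1-\epsilon)P_0+\epsilon P_1'$, where $P_0$ is the law with update $s$ dropped. On any event, the preceding paragraph gives $P_1\le2\min\{P_0,P_1'\}+\delta$. Therefore

$$P-P'=\epsilon(P_1-P_1')\le\epsilon\big(\min\{P_0,P_1'\}+\delta\big)\le\epsilon P'+\delta .$$

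This proves part 1.

### 3.6 Space and running time

At any time, Algorithm 2 holds $\widetilde O(1)$ lists and graphs, each of size $\widetilde O(n/\rho^2)$. It makes $O(h+1)$ calls to RELEASE per update. It remains to implement RELEASE. Below, "polynomial" means polynomial in $n$, $1/\rho$ and $\ell$.

**Matrices are used only through products with vectors.** A trace takes $O(n)$ such products. Conjugate gradients solves a positive definite system exactly with $O(n)$ products and $O(1)$ stored vectors. Exponentials of matrices of polynomial norm are applied by Taylor series.

A function with polynomial Lipschitz constant, on an interval of polynomial length, is approximated to any inverse polynomial accuracy by a Chebyshev interpolant of polynomial degree. We apply the interpolant by the three-term recurrence and recompute each coefficient when it is needed. This also stores $O(1)$ vectors.

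**Drawing the Gaussian vectors.** Let $F(X)$ be the objective in (2) and $X^*$ its maximizer. On $0\preceq X\preceq4nI$, the function $F$ is $\mu$-strongly concave in Frobenius norm, where $\mu=\xi/(4n+1)^2$. The dual function

$$\phi(z)=\|z\|_1+\max_{0\preceq X\preceq4nI}\big(F(X)-\langle V(z),X\rangle\big),\qquad z\ge0,$$

has only $q=O(n)$ variables. Its inner maximizer is $X(z)=f(D-V(z))$, where

$$f(s)=\arg\max_{0\le x\le4n}\ \big(sx-\xi(x-\ln(1+x))\big)$$

is explicit and $(1/\mu)$-Lipschitz. Strong concavity, feasibility of $X^*$ and strong duality give

$$\frac\mu2\|X(z)-X^*\|_F^2\le\phi(z)-F(X^*)=\phi(z)-\min\phi .$$

A minimizer of $\phi$ has $\|z\|_1\le\phi(0)\le8n^2\|D\|_F$. The partial derivatives $1-v_i^\top X(z)v_i$ are bounded by $4n$ and can be approximated as above. So projected gradient descent with averaging finds $z$ with $\|X(z)-X^*\|_F\le\tau/2$, in polynomially many steps and $O(n)$ words.

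Let $p$ be a sufficiently accurate interpolant of $\sqrt{1+f}$. Output $p(D-V(z))g$ for a standard Gaussian vector $g$. The result is exactly Gaussian, with covariance $\widetilde\Sigma=p(D-V(z))^2$ within $\tau$ of $I+X^*$ in Frobenius norm, as Lemma 3 requires. Truncation makes each item contribute at most $\tau$ to $\|D\|$, so $\|D\|$ is always polynomial for lists of the permitted size.

**Dense weight vectors are implicit.** In Lemma 5 we store the spanners, the sparse vectors $z$, the published Gaussian vectors, and the normalizing constants of the iterates $x^{(i)}$. This takes $\widetilde O(nT)=\widetilde O(n/\rho^2)$ words. The other quantities are recomputed on demand:

- $Q$ and $u_e$, from the sparse matrix $M$;
- $P_i$, $Y_i$ and the class of a pair, from the stored vectors $z$;
- a coordinate $x_e$, from the Gaussian vectors and the normalizing constants;
- a product with $U(x)$, $B_i$ or $\widehat B$, by a loop over all pairs;
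- a product with the rounding matrix $S$, from the list of pairs chosen so far.

A spanner is built by repeatedly scanning its class for the next edge in order of length. Since every $Z_i$ and every $M_i$ has a stored sparse representation, these loops nest to constant depth and take polynomial time.

Lastly, $Q$ always has $\widetilde O(1)$ terms. Indeed, $\|\hat x\|_1\le n$ forces $L_{\mathcal H}\preceq400nM$ in Lemma 5. Each $M$ arises from a chain of $O(\ell^2)$ applications of that lemma within one sweep, so $\log\operatorname{tr}M=\widetilde O(1)$. This proves part 2 and completes the proof of Theorem 1. ∎

## 4 Other applications of Theorem 1

The following consequences need no further privacy budget. Write $\Phi_S$ for the weight of the cut $(S,V\setminus S)$ in the current window.

**Cut queries.** Applying (1) to indicator vectors shows that the output answers all cuts simultaneously, with error at most

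$$\rho\,\Phi_S+\widetilde O\Big(\frac{\min\{|S|,\,n-|S|\}}{\epsilon\rho}\Big).$$

Up to logarithmic factors, the optimal static guarantee of Eliáš et al. (2026) and Liu and Meng (2026) thus holds under continual observation in near-linear memory.

**Streams without expiration.** For a stream of known length $t_{\max}$, take $W=t_{\max}$ and replace $\beta$ by $\beta/t_{\max}$. With probability at least $1-\beta$, the algorithm then sparsifies every prefix.

**Optimization problems.** The ratio $\Phi_S/(|S|(n-|S|))$ is preserved up to a factor $1\pm\rho$ and an additive $\alpha/n$. Take $\rho$ constant and run the algorithm of Arora, Rao and Vazirani (2009) on the output. This gives an $O(\sqrt{\log n})$-approximate sparsest cut of the window with additive error $\widetilde O(1/(\epsilon n))$. The corresponding static bound of AUU is $\widetilde O(1/(\epsilon\sqrt n))$.

## 5 Conclusion

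For $\rho\ge n^{-1/2}$, a private spectral sparsifier of a sliding window needs about as much memory as a non-private one, and about as much additive error as a single private release. This answers the questions of AUU on space and accuracy, up to logarithmic factors and in the real RAM model. The exponents of our logarithms and of our running time are large. We leave open whether they can be made small, and whether the same memory suffices under pure privacy or when the memory itself may be inspected.
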